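\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{fact}{Fact}

\DeclareMathOperator{\sw}{sw}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\need}{need}
\DeclareMathOperator{\rk}{rank}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of Certifying\\ Proportional Justified Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In approval-based committee voting, testing proportional or extended justified
representation (PJR, EJR) is coNP-complete. The usual remedy is to demand a
stronger property that is easy to verify, such as PJR+ or EJR+. We determine
what any remedy of this kind must cost. Unless NP${}={}$coNP, for every
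property in NP that implies PJR and every $\eps>0$, there are elections in
which the welfare-maximizing committee of size $k$ satisfies EJR, yet every
committee with the property has less than a $(2+\eps)/\sqrt{k}$ fraction of its
welfare. The constant $2$ is optimal. We also prove that maximizing welfare
subject to PJR, EJR, fully justified representation or core stability is
$\Sigma_2^p$-hard, even to within the ratio $(2+\eps)/\sqrt{k}$.

We then show that PJR+ and EJR+ are optimal remedies in a local sense. Fix any
election and any committee that gives every voter a representative but violates
PJR+. Testing PJR stays coNP-hard on the instances obtained by replicating the
voters and candidates of this one instance and deleting an arbitrarily small
fraction of the approvals. Under the Exponential Time Hypothesis, no
polynomial-time algorithm can even distinguish the replicas that satisfy EJR
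from those that violate PJR by almost the full margin by which the original
violates PJR+. The same results hold for EJR and EJR+.
\end{abstract}

\maketitle

\section{Introduction}

In approval-based committee voting, $k$ candidates are to be elected on the
basis of the sets of candidates that the voters approve. Two standard fairness
requirements are \emph{extended justified representation} (EJR)~\cite{ABC} and
the weaker \emph{proportional justified representation} (PJR)~\cite{SEL}. Both
ask that a large group of voters who agree on many candidates be represented in
proportion to its size. Both can be achieved in polynomial time~\cite{AEH}.

It is much harder to judge a committee that is already on the table, such as
the one elected by plain approval voting. Aziz et al.~\cite{ABC} proved that
testing EJR is coNP-complete, and Aziz and Huang~\cite{AH} proved the same for
PJR. The response in the literature has been to replace the axioms by stronger
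ones that can be verified. Examples are priceability~\cite{PS}, the test of
Cevallos and Stewart for blockchain elections~\cite{CS}, the axioms PJR+ and
EJR+ of Brill and Peters~\cite{BP23}, and the axiom core+, through which
Becker, Greger and Peters~\cite{BGP} showed that the core is non-empty.

A stronger axiom rejects some committees that are in fact proportional.
The coNP-completeness results show that this cannot be avoided, but they do not
say whether it matters. They leave room for an efficient test that, next to
every proportional committee, accepts one that is almost as good. They also do
not say whether PJR+ and EJR+ demand more than verifiability requires. In this
paper we answer both questions.

First, the cost of certifying proportionality can be as large as the worst-case
cost of proportionality itself, even in elections where proportionality is
free. Unless NP${}={}$coNP, every sufficient condition for PJR that has short
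certificates loses a welfare factor of $(1-o(1))\sqrt{k}/2$ in some elections
whose welfare-maximizing committee satisfies EJR. The factor is exact, since
EJR+ never loses more. The same construction shows that, unless the polynomial
hierarchy collapses, polynomially many calls to a SAT solver cannot improve the
asymptotic worst-case ratio of a greedy rule for welfare maximization under PJR
or EJR. Both lower bounds extend to fully justified representation (FJR) and
the core.

Second, PJR+ and EJR+ mark the point where hardness begins, up to rounding.
Near an instance that satisfies PJR+, a violation of PJR amounts to less than
one of the original seats. Near \emph{every} instance that violates PJR+ and
leaves no voter unrepresented, testing PJR is coNP-hard. Under the Exponential
Time Hypothesis (ETH), the margin by which PJR+ fails is the best bound on the
violation of PJR that an efficient test can guarantee there. The same is true
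of EJR and EJR+. Here ``near'' refers to replicating the instance and deleting
a few approvals (Definition~\ref{def:replica}). Table~\ref{tab} lists the
results.

\begin{table}[h!]
\centering\small
\begin{tabular}{p{4.2cm}p{4.9cm}l}
\toprule
Question & Answer & Reference\\
\midrule
Welfare kept by the best certifiable strengthening of PJR or EJR
 & $(2\pm o(1))/\sqrt{k}$ in the worst case, unless NP${}={}$coNP
 & Cor.~\ref{cor:price}, Prop.~\ref{prop:upper}\\[2pt]
Maximum welfare subject to PJR, EJR, FJR or the core
 & $\Sigma_2^p$-hard within $(2+\eps)/\sqrt{k}$
 & Th.~\ref{th:main}, Cor.~\ref{cor:oracle}\\[2pt]
Testing PJR (EJR) near a fixed violation of PJR+ (EJR+)
 & coNP-hard if every voter has a representative
 & Th.~\ref{th:local}\\[2pt]
Bounding the violation near such an instance
 & the PJR+ (EJR+) margin is optimal under ETH
 & Th.~\ref{th:gap}, Prop.~\ref{prop:stable}\\
\bottomrule
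\end{tabular}
\caption{Limits of certifying proportionality.}
\label{tab}
\end{table}

The $\sqrt{k}$ welfare loss caused by proportionality itself goes back to
Lackner and Skowron~\cite{LS}. Elkind et al.~\cite{EFI} proved that maximum
welfare subject to justified representation (JR) is NP-hard to approximate
within $k^{1/2-\eps}$. Brill and Peters~\cite{BP24} showed that a greedy rule
satisfying EJR+ achieves the best possible welfare guarantee. As JR is easy to
test, none of these results concerns the cost of verification. Dong and
Peters~\cite{DP} compare proportionality notions axiomatically, whereas our
case for PJR+ and EJR+ is computational. Munagala, Shen and Wang~\cite{MSW}
study approximate tests for the core, and Ai and Tao~\cite{AT} study the
complexity of axioms that cannot always be satisfied. The assumption
NP${}\neq{}$coNP is used in~\cite{CP} to rule out certificates for the winners
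of certain consistent rules.

\section{Committee Voting, Representation Properties and Certificates}

An \emph{election} consists of a set $N$ of $n$ voters, a set $C$ of $m$
candidates, a ballot $A_i\subseteq C$ for each $i\in N$, and a committee size
$k\le m$. A \emph{committee} is a set $W\subseteq C$ of size $k$, and an
\emph{instance} is an election together with a committee. The \emph{quota} is
$q=n/k$. We write $N_c$ for the set of voters who approve $c$ and call $|N_c|$
the \emph{score} of $c$. The \emph{welfare} of $W$ is
$\sw(W)=\sum_{c\in W}|N_c|$.

A \emph{group} is a non-empty set $X\subseteq N$. For an integer $\ell\ge1$, it
is \emph{$\ell$-cohesive} if $|X|\ge\ell q$ and
$|\bigcap_{i\in X}A_i|\ge\ell$. We call the members of $\bigcap_{i\in X}A_i$
the \emph{common} candidates of $X$. The representation of $X$ is measured by
\[
\rep_{\mathrm{PJR}}(X)=\Bigl|W\cap\bigcup_{i\in X}A_i\Bigr|
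\qquad\text{or}\qquad
\rep_{\mathrm{EJR}}(X)=\max_{i\in X}|W\cap A_i| .
\]

\begin{definition}[JR, PJR, EJR, PJR+, EJR+ \cite{ABC,SEL,BP23}]
Let $\Phi$ be PJR or EJR. A committee satisfies $\Phi$ if
$\rep_\Phi(X)\ge\ell$ for every $\ell$ and every $\ell$-cohesive group $X$. It
satisfies JR if this holds for $\ell=1$. It satisfies $\Phi+$ if
$\rep_\Phi(X)\ge\ell$ whenever $|X|\ge\ell q$ and $X\subseteq N_c$ for some
$c\notin W$.
\end{definition}

\begin{definition}[Core and FJR \cite{ABC,PPS}]
A group $X$ \emph{blocks} $W$ with $T\subseteq C$ if $|X|\ge q|T|$ and
$|A_i\cap T|>|A_i\cap W|$ for all $i\in X$. It blocks \emph{uniformly} if,
moreover, there is an integer $\beta$ with
$|A_i\cap T|\ge\beta>|A_i\cap W|$ for all $i\in X$. A committee is \emph{core
stable} if no group blocks it, and it satisfies FJR if no group blocks it
uniformly.
\end{definition}

Each property in the list core stability, FJR, EJR, PJR, JR implies the next.
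Also, $\Phi+$ implies $\Phi$ and can be tested in polynomial time~\cite{BP23}.

\begin{definition}[Certifiable property]
A property of instances is \emph{certifiable} if the set of instances that have
it belongs to NP.
\end{definition}

This covers every property that can be tested in polynomial time and every
property witnessed by an efficiently checkable price system. It also covers
being the output of a polynomial-time rule under some tie-breaking.

\section{Results}

We begin with the construction behind the welfare bounds. It combines a
committee that is hard to test with a gadget that makes every other JR
committee poor. As in~\cite{ABC,AH}, the first part has a group that is just
short of deserving one more seat. It uses the classical encodings of
satisfiability by cliques~\cite{Karp} and of cliques by bicliques~\cite{Joh}.
That a JR committee can be far from all other JR committees was shown by Dong
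et al.~\cite{DFP}.

\begin{theorem}\label{th:main}
Fix $0<\eps\le1$, and let $(\Psi,\Phi)$ be either (FJR, PJR) or (core
stability, EJR).
\begin{enumerate}[label=(\roman*)]
\item Given an election with a unique welfare-maximizing committee $W$, it is
coNP-hard to distinguish the case that $W$ satisfies $\Psi$ from the case that
$W$ violates $\Phi$. This holds on elections in which every other JR committee
has welfare less than $\frac{2+\eps}{\sqrt k}\sw(W)$. It also holds on a second
family of elections, in which every other JR committee has at most $k^\eps$
members in $W$.
\item Given an election and a number $\theta$, it is $\Sigma_2^p$-hard to
distinguish the case that some committee satisfying $\Psi$ has welfare at least
$\theta$ from the case that every committee satisfying $\Phi$ has welfare less
than $\frac{2+\eps}{\sqrt k}\theta$.
\end{enumerate}
Both statements hold with $k$ larger than any prescribed constant.
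\end{theorem}

\begin{proof}
Let $\psi(x,y)$ be a CNF formula with $x=(x_1,\dots,x_h)$ and with $t\ge2$
clauses of three literals each. Deciding whether some assignment to $x$ makes
$\psi(x,\cdot)$ unsatisfiable is $\Sigma_2^p$-complete~\cite{Sto}. For $h=0$ it
is coNP-complete. By repeating clauses we can make $t$, and hence the number
$k$ below, exceed any constant.

Let $G=(V,E)$ have one vertex for each of the $3t$ occurrences of a literal.
Two occurrences are adjacent if they lie in different clauses and are not
negations of each other. Given an assignment to $x$, call an edge \emph{live}
if neither endpoint is an occurrence of a false $x$-literal. Put
$\tau=\binom t2$. Then $\psi(x,\cdot)$ is satisfiable if and only if some $t$
vertices span $\tau$ live edges.

Let $g\ge2$ be an integer constant, to be chosen at the end, and set
\[
\lambda=2t,\quad s=h+\lceil4/\eps\rceil(\lambda+1),\quad k=s^g,\quad
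\gamma=|E|+k^2+1,\quad q=2\gamma .
\]

\smallskip\noindent\emph{Candidates.}
Every vertex in $V$ is a candidate, and so is each of the $2h$ literals
$x_i,\neg x_i$. There is a further set $F$ of $k-h$ candidates, in which we fix
disjoint subsets $D$ and $D'$ of size $\lambda-1$. Let $P$ consist of $F$ and
the literals. Let $\mathcal R$ be the partition of $P$ into the singletons of
$F$ and the pairs $\{x_i,\neg x_i\}$, so that $|\mathcal R|=k$. Finally, there
is a \emph{block candidate} $b_{j,R}$ for each $j\in\{1,\dots,k-s\}$ and
$R\in\mathcal R$.

\smallskip\noindent\emph{Voters.}
\begin{itemize}
\item For each $e\in E$, one \emph{edge voter} approves $(V\setminus e)\cup D$
and every $x$-literal whose negation occurs at an endpoint of $e$.
\item A set $B_0$ of $\gamma$ voters approve $V$ if $\Psi$ is FJR, and
$V\cup D'$ if $\Psi$ is core stability.
\item A set $B_1$ of $\lambda q-\tau-\gamma$ voters approve $V\cup D$.
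\item For each $j\le k-s$, the $q-1$ voters of \emph{block} $j$ approve
$\{b_{j,R}:R\in\mathcal R\}$.
\item For each $j\le k-s$ and $R\in\mathcal R$, one \emph{guard} approves
$R\cup\{b_{j,R}\}$.
\item A set $M$ of voters approve $P$. Its size is chosen so that $n=kq$.
\end{itemize}
The edge voters and guards together number fewer than $\gamma$. Hence
$|M|>(s-\lambda-1)q\ge(\lambda+1)q$. The election has polynomial size, and its
quota is $q$.

For an assignment $x$, let $W_x$ consist of $F$ and the true $x$-literals.
These are exactly the committees that meet every $R\in\mathcal R$. In $W_x$, a
guard approves one member and a voter in $B_1$ approves $\lambda-1$. An edge
voter approves $\lambda-1$ members if her edge is live, and at least $\lambda$
otherwise.

\smallskip\noindent\emph{Step 1: if $\psi(x,\cdot)$ is satisfiable, then $W_x$
violates $\Phi$.}
Let $Q$ be a set of $t$ vertices spanning $\tau$ live edges. The voters of
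these edges, together with $B_0\cup B_1$, form a group of size $\lambda q$. All
of them approve the $\lambda$ candidates in $V\setminus Q$. If $\Psi$ is FJR,
the only members of $W_x$ that they approve are those of $D$, so PJR fails. If
$\Psi$ is core stability, each of them approves exactly $\lambda-1$ members of
$W_x$, so EJR fails.

\smallskip\noindent\emph{Step 2: if $W_x$ violates $\Psi$, then
$\psi(x,\cdot)$ is satisfiable.}
Let $X$ block $W_x$ with $T$, uniformly if $\Psi$ is FJR. Since
$1\le|T|\le k$ and the voters in $M$ approve all of $W_x$, we have
$X\cap M=\emptyset$. Remove the block voters from $X$ and the block candidates
from $T$, and call the remaining sets $X'$ and $T'$. Each block voter in $X$
approves a member of $T\setminus T'$, so
\[
|X'|\ \ge\ q|T|-(q-1)|T\setminus T'|\ =\ q|T'|+|T\setminus T'|\ >\ 0 .
\]
Every voter in $X'$ approves a member of $T'$. For a guard, this is because she
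needs two members of $T$ and approves only one block candidate. Thus
$T'\neq\emptyset$ and $|X'|\ge q=2\gamma$.

It follows that $X'$ contains a voter of $B_1$, and hence
$|T'\cap(V\cup D)|\ge\lambda$. On the other hand
$|X'|<\lambda q+\gamma<(\lambda+1)q$, so $|T'|\le\lambda$. Therefore
\[
|T'|=\lambda,\qquad T'\subseteq V\cup D,\qquad |X'|\ge\lambda q .
\]
The voters of $B_1$, the edge voters and the guards number fewer than
$\lambda q$, so $X'$ also contains a voter of $B_0$. She approves at least
$\lambda$ members of $T$. Indeed, if $\Psi$ is core stability, she approves
$\lambda-1$ members of $W_x$, and if $\Psi$ is FJR, the voter of $B_1$ forces
$\beta\ge\lambda$. She approves no member of $D$, so $T'\subseteq V$.

Consequently $X'$ contains no guard. As $|B_0\cup B_1|=\lambda q-\tau$, it
contains at least $\tau$ edge voters. Each of them prefers $T$ to $W_x$, so her
edge is live and she approves all of $T'$. These $\tau$ live edges lie inside
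$V\setminus T'$, which has $t$ vertices.

\smallskip\noindent\emph{Step 3: a JR committee $U$ that is not of the form
$W_x$ contains at least $k-s$ block candidates.}
Such a committee misses some $R\in\mathcal R$. For each $j$, block $j$ and the
guard of $(j,R)$ are $q$ voters who all approve $b_{j,R}$. By JR, one of them
approves a member of $U$, and this member must be of the form $b_{j,R'}$.

\smallskip\noindent\emph{Step 4: welfare.}
A block candidate has score $q$. No other candidate is approved by a block
voter, so every score is at most $n-(k-s)(q-1)\le(s+1)q$. For $U$ as in Step~3
and every assignment $x$ we get
\[
\sw(U)\le(k-s)q+s(s+1)q=(k+s^2)q,\qquad
\sw(W_x)\ge\theta:=k(s-\lambda-1)q .
\]
Take $g=2$. Since $s>(1+2/\eps)(\lambda+1)$, we have
\[
\frac{\sw(U)}{\theta}\le\frac{2}{s-\lambda-1}<\frac{2+\eps}{s}
=\frac{2+\eps}{\sqrt k}.
\]
If some $x$ makes $\psi(x,\cdot)$ unsatisfiable, then $W_x$ satisfies $\Psi$ by
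Step~2. Otherwise, by Step~1, every committee satisfying $\Phi$ is as in
Step~3. This proves (ii).

For (i), take $h=0$ and $W=F$. The members of $F$ have score above
$(\lambda+1)q$ and all other candidates have a smaller score, so $W$ is the
unique welfare maximizer. By Steps~1 and~2, it satisfies $\Psi$ if $\psi$ is
unsatisfiable and violates $\Phi$ otherwise. The choice $g=2$ gives the first
family. The choice $g=\max\{2,\lceil1/\eps\rceil\}$ gives the second, because
$|U\cap W|\le s\le k^\eps$ by Step~3.
\end{proof}

Unless P${}={}$NP, the two pairs in part (i) cannot be merged into (core
stability, PJR), because PJR+ lies between these two properties. Indeed, a
group $X\subseteq N_c$ that witnesses a violation of PJR+ blocks with
$\{c\}\cup(W\cap\bigcup_{i\in X}A_i)$.

Part (i) gives the price of certification.

\begin{corollary}\label{cor:price}
Assume NP${}\ne{}$coNP. Let $\Pi$ be a certifiable property that implies PJR,
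and let $\eps>0$. There are elections with arbitrarily large $k$ in which the
unique welfare-maximizing committee $W$ satisfies FJR, and hence EJR and PJR,
while every committee with property $\Pi$ has welfare less than
$\frac{2+\eps}{\sqrt k}\sw(W)$. The same holds with the conclusion that every
committee with property $\Pi$ has at most $k^\eps$ members in $W$.

If $\Pi$ implies EJR, then $W$ can be taken to be core stable. If $\Pi$ can be
tested in polynomial time, it suffices to assume P${}\ne{}$NP.
\end{corollary}

\begin{proof}
Consider the reduction for Theorem~\ref{th:main}(i). The committee $W$ lacks
$\Pi$ whenever $\psi$ is satisfiable. If $W$ had $\Pi$ for all unsatisfiable
$\psi$ with sufficiently many clauses, then unsatisfiability would be in NP
(in P, if $\Pi$ is). So there are unsatisfiable formulas with arbitrarily many
clauses for which $W$ lacks $\Pi$. In the resulting elections $W$ satisfies
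$\Psi$, and each committee with property $\Pi$ is a JR committee other than
$W$.
\end{proof}

Part (ii) shows that the ability to test the axioms exactly does not help with
optimizing over them.

\begin{corollary}\label{cor:oracle}
For each of PJR, EJR, FJR and core stability, it is $\Sigma_2^p$-complete to
decide whether some committee with this property reaches a given welfare.
Unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$, for no $\eps>0$ is there a
polynomial-time algorithm with an NP oracle that, for all large $k$, finds a
committee with the property whose welfare is at least $(2+\eps)/\sqrt k$ times
that of the best such committee.
\end{corollary}

\begin{proof}
The four properties are in coNP, which gives membership in $\Sigma_2^p$. Each
of them lies between $\Psi$ and $\Phi$ for one of the two pairs in
Theorem~\ref{th:main}. Hence solving the decision problem, or running such an
algorithm, distinguishes the two cases of part (ii).
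\end{proof}

For PJR and EJR, the constant $2$ in both corollaries is optimal. This follows
from the work of Brill and Peters~\cite{BP24}. We include a short proof of the
form that we need.

\begin{proposition}[cf.~\cite{BP24}]\label{prop:upper}
One can compute in polynomial time a committee that satisfies EJR+ and has at
least a $2/\sqrt k-3/k$ fraction of the maximum welfare over all committees.
\end{proposition}

\begin{proof}
Start with the empty set. In phases $\ell=k,\dots,1$, keep adding unelected
candidates who have at least $\ell q$ supporters with fewer than $\ell$
approved members each. This is the Greedy Justified Candidate Rule. It selects
at most $k$ candidates, and every completion satisfies EJR+~\cite{BP23}. Fill
the remaining seats in order of score, and call the result $W$.

Let $c$ be an unelected candidate of highest score $yq$. If there is none, or
if $y<1$, then $W$ maximizes welfare. Otherwise put $\ell=\lfloor y\rfloor$.
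Every member of $W$ has score at least $q$. Since $c$ was not added, at least
$\ell$ candidates were elected by the end of phase $\ell$, and each of them has
score at least $\ell q$. Let $Z=\sum_{w\in W}\max\{0,|N_w|-yq\}$. Every
committee has welfare at most $kyq+Z$, whereas
$\sw(W)\ge(\ell^2+k-\ell)q+Z$. The ratio is therefore at least
\[
\frac{\ell^2+k-\ell}{k(\ell+1)}
=\frac1k\Bigl(\ell+1+\frac{k+2}{\ell+1}-3\Bigr)\ge\frac{2\sqrt k-3}{k}.
\qedhere
\]
\end{proof}

So far the hard elections were of our own design. We next show that hardness
is present near essentially every instance that PJR+ or EJR+ rejects. From now
on $\Phi$ is PJR or EJR, and we write $\rep$ for $\rep_\Phi$. For an instance
$I$, define the \emph{shortfall} and the \emph{margin} by
\[
\sigma_\Phi(I)=\max_{\ell,\ X\text{ $\ell$-cohesive}}\frac{\ell-\rep(X)}{k},
\qquad
\Delta_\Phi(I)=\max_{c\notin W,\ \emptyset\ne X\subseteq N_c}
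\Bigl(\frac{|X|}{n}-\frac{\rep(X)}{k}\Bigr),
\]
where a maximum that is negative or has an empty range is read as $0$.

The committee satisfies $\Phi$ if and only if $\sigma_\Phi(I)=0$, and it
satisfies $\Phi+$ if and only if $\Delta_\Phi(I)<1/k$. An $\ell$-cohesive group
with $\rep(X)<\ell$ has an unelected common candidate, so
$\sigma_\Phi\le\Delta_\Phi$. The margin can be computed in polynomial time in
the way that $\Phi+$ is tested~\cite{BP23}: for each $c$, one sorts $N_c$ by
the number of approved members (EJR) or minimizes a submodular function (PJR).

\begin{definition}[$\eps$-replica]\label{def:replica}
An \emph{$\eps$-replica} of an instance $I$ is obtained as follows. Replace all
voters by equally many copies, each member of $W$ by $r$ copies for some common
$r\ge1$, and each other candidate by any positive number of copies. The new
committee consists of the $rk$ copies of the members of $W$. Copies inherit the
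approvals of their originals. Then delete approvals, subject to two conditions
for all $i\in N$ and $c\in A_i$:
\begin{enumerate}[label=(\alph*)]
\item each copy of $c$ loses at most an $\eps$ fraction of the copies of $i$;
\item if $c\in W$, each copy of $i$ loses at most an $\eps$ fraction of the
copies of $c$.
\end{enumerate}
\end{definition}

The margin of an instance bounds the shortfall of all its replicas.

\begin{proposition}\label{prop:stable}
Every $\eps$-replica $I'$ of $I$ has
$\sigma_\Phi(I')\le\Delta_\Phi(I')\le\Delta_\Phi(I)+\eps$.
\end{proposition}

\begin{proof}
Let $I'$ have $n'$ voters, and let $X'$ be a group that approves a copy of some
$c\notin W$. The set $X$ of its originals lies in $N_c$, and
$|X'|/n'\le|X|/n$. By (b), $\rep(X')\ge(1-\eps)r\rep(X)$. Hence
$\rep(X')/(rk)\ge\rep(X)/k-\eps$.
\end{proof}

In particular, if $I$ satisfies $\Phi+$ and $\eps$ is small enough, then every
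$\eps$-replica has shortfall below $1/k$, that is, below one of the original
seats.

The two converse results start from the same replica. Fix $I$, so that $n$,
$m$, $k$ and $q=n/k$ are constants. For $r\ge2$ write $[r]=\{1,\dots,r\}$. The
instance $I_r$ has voters $N\times[r]$, committee $W\times[r]$ and unelected
candidates $C\setminus W$. Voter $(i,j)$ approves $A_i\setminus W$ and every
$(w,j')$ with $w\in A_i\cap W$ and $j'\ne j$. This is a $(1/r)$-replica of $I$
with quota $q$. For a group $Y$ in $I_r$, put
\[
\need(Y)=\rep(Y)+1-(\text{number of common candidates of }Y).
\]

\begin{lemma}\label{lem:need}
Let $Y$ be a group in $I_r$ with $\rep(Y)>0$ and $|Y|\ge(\rep(Y)+1)q$. Then
$\rep(Y)+1\ge r$ and $\need(Y)\ge r/k-m$.
\end{lemma}

\begin{proof}
Let $b$ be the number of members of $W$ approved by all originals of $Y$, and
let $s$ be the number of indices $j\in[r]$ that occur in $Y$. Then
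$\rep(Y)\ge\max\{b,1\}(r-1)$, which gives the first claim. It follows that
$ns\ge|Y|\ge rq$, so $s\ge r/k$. The group has at most $b(r-s)+m$ common
candidates. Thus $\need(Y)\ge b(s-1)+1-m$ if $b\ge1$, and $\need(Y)\ge r-m$ if
$b=0$. Both bounds are at least $s-m$.
\end{proof}

In both reductions we replace each voter of $I_r$ by $\Gamma$ \emph{clones},
which changes the quota to $q'=\Gamma q$. We then add some \emph{new} copies of
one unelected candidate. The \emph{projection} of a group $X$ of clones is the
set $Y$ of voters of $I_r$ that have a clone in $X$. Since $\rep(X)=\rep(Y)$,
the group $X$ witnesses a violation of $\Phi$ if and only if
\begin{equation}\label{eq:viol}
|X|\ge(\rep(Y)+1)q'\ \text{ and $X$ has at least $\need(Y)$ new common
candidates.}
\end{equation}

The next theorem strengthens the hardness results of~\cite{ABC,AH}. Its
hypothesis $\Delta_\Phi(I)>0$ holds whenever $I$ violates $\Phi+$.

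\begin{theorem}\label{th:local}
Let $\Phi$ be PJR or EJR. Fix $\eps>0$ and an instance $I$ with
$\Delta_\Phi(I)>0$ in which every voter approves a member of the committee.
Testing $\Phi$ is coNP-hard on the $\eps$-replicas of $I$.
\end{theorem}

\begin{proof}
Given a graph $G=(V,E)$ and $2\le t\le|V|$, we build an $\eps$-replica that
violates $\Phi$ if and only if $G$ has a clique of size $t$. Put
\[
\tau=\tbinom t2,\qquad z=\lceil2/\eps\rceil,\qquad \zeta=(t+1)(k+1)^2 .
\]
Let $c\notin W$ and $X_0\subseteq N_c$ attain $\Delta=\Delta_\Phi(I)$. Choose a
polynomially bounded integer $r>\max\{1,1/\eps,1/(k\Delta)\}$ with
$r/k-m\ge\max\{|V|,\,z(t+\zeta+1)\}$.

\smallskip\noindent\emph{The target group.}
Call a group $Y\subseteq N_c\times[r]$ of $I_r$ \emph{oversized} if
$|Y|>(\rep(Y)+1)q$. The group $X_0\times[r]$ is oversized, because its
representation is at most $r\rep(X_0)$ and
$r|X_0|-r\rep(X_0)q=rn\Delta>q$.

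Every value $\rep(Y)$ belongs to the set of integers $\alpha r-\beta$ with
$0\le\beta\le\alpha\le k$, which has at most $(k+1)^2$ elements. Let $\rk(Y)$
be the number of elements of this set below $\rep(Y)$. Choose an oversized
group $Y^*$ that minimizes
\[
\need(Y)+(t+1)\rk(Y).
\]
This takes polynomial time. Up to a permutation of $[r]$, a group $Y$ is
determined by how often each subset of $N$ occurs as $\{i:(i,j)\in Y\}$, so
there are at most $(r+1)^{2^n}$ cases, and $n$ is a constant.

Put $\mu=\need(Y^*)$ and $\ell=\rep(Y^*)+1$. By the choice of $Y^*$, every
oversized group $Y$ satisfies
\begin{equation}\label{eq:need}
\need(Y)\ge
\begin{cases}
\mu-\zeta & \text{always},\\
\mu & \text{if }\rep(Y)=\ell-1,\\
\mu+t+1 & \text{if }\rep(Y)<\ell-1 .
\end{cases}
\end{equation}
Every group in $I_r$ has positive representation, so Lemma~\ref{lem:need}
gives $\mu\ge r/k-m$.

\smallskip\noindent\emph{The replica.}
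Add isolated vertices to $G$ until $|V|=\mu+t$, and partition $V$ into parts
$V_1,\dots,V_z$ with more than $t+\zeta$ vertices each. The vertices are the
new copies of $c$. Let $\Gamma$ be a polynomially bounded multiple of $k$ with
$\Gamma/k\ge|E|+\tau+znr$ and $\Gamma\ge2(|E|+1)/\eps$.

Only clones of voters in $N_c\times[r]$ approve new candidates, and each of
them has one of three roles. An \emph{insider} approves all of $V$. The
\emph{edge voter} of $e\in E$ approves $V\setminus e$. An \emph{outsider of
kind $a$} approves $V\setminus V_a$.

Among the clones of $Y^*$, we choose $\ell q'-\tau$ insiders and one edge voter
for each edge, leaving at least $z$ clones of each voter unused. There is room
for this: $|Y^*|-\ell q$ is a positive multiple of $1/k$, so
$\Gamma|Y^*|\ge\ell q'+\Gamma/k$. All remaining clones of $N_c\times[r]$ are
outsiders. The outsider clones of each voter are spread over the $z$ kinds as
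evenly as possible, so every kind occurs among them. A new candidate loses at
most $|E|+\lceil\Gamma/z\rceil\le\eps\Gamma$ clones of each voter in
$N_c\times[r]$. The result is therefore an $\eps$-replica of $I$.

\smallskip\noindent\emph{Correctness.}
Suppose that $G$ has a clique $Q$ of size $t$. The insiders and the $\tau$ edge
voters of $Q$ form a group of size $\ell q'$. Its common candidates include the
$\mu$ candidates of $V\setminus Q$ and the $\ell-\mu$ common candidates of
$Y^*$. Its representation is at most $\rep(Y^*)=\ell-1$, so $\Phi$ is violated.

Conversely, let $X$ satisfy~\eqref{eq:viol}, with projection $Y$. Then
$|Y|\ge|X|/\Gamma\ge(\rep(Y)+1)q$, so $\need(Y)>0$ by Lemma~\ref{lem:need}.
Thus $X$ has a new common candidate, and $Y\subseteq N_c\times[r]$. Each voter
in $Y$ has an outsider clone who does not approve this candidate. Hence
$|X|<\Gamma|Y|$, and $Y$ is oversized.

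By~\eqref{eq:need}, $X$ has at least $\mu-\zeta$ new common candidates. An
outsider approves fewer than that, so $X$ contains no outsider. Therefore
$|X|\le\ell q'-\tau+|E|<(\ell+1)q'$, which gives $\rep(Y)\le\ell-1$. There are
only $\mu+t$ new candidates, so~\eqref{eq:need} forces $\rep(Y)=\ell-1$ and
$\need(Y)\ge\mu$. Now $|X|\ge\ell q'$, so $X$ contains at least $\tau$ edge
voters. Their edges all avoid the same $\mu$ vertices, and so they form a
clique on the remaining $t$ vertices.
\end{proof}

A certifiable sufficient condition for $\Phi$ can of course accept individual
instances that $\Phi+$ rejects. Unless NP${}={}$coNP, however, it rejects some
committees that satisfy $\Phi$ arbitrarily close to each instance covered by
Theorem~\ref{th:local}.

The violations in Theorems~\ref{th:main} and~\ref{th:local} concern a single
seat. Our last theorem shows that almost the entire margin can be hidden. We
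use the following consequence of the main theorem of Manurangsi~\cite{Man}.
Recall that ETH asserts that 3SAT has no subexponential-time algorithm.

\begin{fact}[\cite{Man}]
Assume ETH, and fix $\eta>0$. No polynomial-time algorithm, given a graph $G$
and an integer $\kappa$, distinguishes the case that $G$ has a clique of size
$\kappa$ from the case that every $\kappa$ vertices span at most
$\eta\binom\kappa2$ edges.
\end{fact}

\begin{theorem}\label{th:gap}
Assume ETH, and let $\Phi$ be PJR or EJR. Fix an instance $I$ and
$0<\eps<\Delta_\Phi(I)/2$. No polynomial-time algorithm distinguishes the
$\eps$-replicas $I'$ of $I$ with $\sigma_\Phi(I')\ge\Delta_\Phi(I)-\eps$ from
those with $\sigma_{\mathrm{EJR}}(I')\le\eps$. If every voter of $I$ approves a
member of the committee, then the second case can be replaced by ``$I'$
satisfies EJR''.
\end{theorem}

\begin{proof}
Let $c\notin W$ and $X_0\subseteq N_c$ attain $\Delta=\Delta_\Phi(I)$. Define
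the constants
\[
\delta=\tfrac12\min\{\eps,1/k\},\qquad L=\frac{4}{\eps\delta},\qquad
\eta=\frac{\delta}{5kL^2}.
\]
Let $G=(V,E)$ and $\kappa\le|V|$ be an input to the problem in the Fact, and
put $r=\lfloor\binom\kappa2/k\rfloor$. Inputs with bounded $\kappa$ can be
solved by exhaustive search. So we may assume that $r\ge2/\eps$ and
$r\ge m/\delta$, and then also $r\ge\binom\kappa2/(2k)$.

Choose a polynomially bounded prime $p\ge2|V|/\eps$, and regard $V$ as a subset
of $\mathbb F_p=\{0,\dots,p-1\}$. For
$\omega=(\alpha,\beta)\in\mathbb F_p^2$, let
\[
S_\omega=\bigl\{v\in V:\ (\alpha v+\beta)\bmod p<\lfloor\eps p/(2\kappa)\rfloor\bigr\}.
\]
For uniformly random $\omega$, the events $v\in S_\omega$ are pairwise
independent. They have a common probability $\rho$ with
$\eps/(4\kappa)\le\rho\le\eps/(2\kappa)$. By the union bound and Chebyshev's
inequality, every non-empty $U\subseteq V$ satisfies
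\begin{equation}\label{eq:probe}
1-\rho|U|\ \le\ \Pr[S_\omega\cap U=\emptyset]\ \le\ \frac1{\rho|U|}.
\end{equation}

Give each voter of $I_r$ one clone for every $\omega\in\mathbb F_p^2$. Add a
new copy $c_e$ of $c$ for every $e\in E$. Clone $\omega$ of a voter in
$N_c\times[r]$ approves $c_e$ if and only if $S_\omega\cap e=\emptyset$, and no
other voter approves $c_e$. Since $2\rho\le\eps$, the resulting instance $I'$
is an $\eps$-replica of $I$. It has $n'=nrp^2$ voters and committee size
$k'=rk$.

\smallskip\noindent\emph{Suppose that $G$ has a clique $Q$ of size $\kappa$.}
Let $X$ consist of those clones $\omega$ of the voters in $X_0\times[r]$ for
which $S_\omega\cap Q=\emptyset$. By~\eqref{eq:probe},
$|X|/n'\ge|X_0|/n-\eps/2$. The group has at least $\binom\kappa2\ge k'$ common
candidates, so it is $\ell$-cohesive for $\ell=\lfloor k'|X|/n'\rfloor$. As
$\rep(X)\le r\rep(X_0)$, we obtain
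\[
\sigma_\Phi(I')\ \ge\ \frac{|X_0|}{n}-\frac\eps2-\frac1{k'}-\frac{\rep(X_0)}{k}
\ \ge\ \Delta-\eps .
\]

\smallskip\noindent\emph{Suppose that every $\kappa$ vertices span at most
$\eta\binom\kappa2$ edges.}
We claim that no group of at least $\delta n'$ voters has $\delta r$ or more
new common candidates. Otherwise, let $U$ be the set of endpoints of the
corresponding edges. Every member of the group is a clone $\omega$ with
$S_\omega\cap U=\emptyset$. So~\eqref{eq:probe} gives
$\delta\le1/(\rho|U|)$, and thus $|U|\le L\kappa$. If $|U|<\kappa$, enlarge $U$
to size $\kappa$. A random $\kappa$-subset of $U$ contains a given pair with
probability at least $\kappa(\kappa-1)/(L\kappa)^2\ge1/(2L^2)$. Hence some
$\kappa$ vertices span at least
\[
\frac{\delta r}{2L^2}\ \ge\ \frac{\delta}{4kL^2}\binom\kappa2\ >\ \eta\binom\kappa2
\]
edges, a contradiction. This proves the claim.

Now let $X$ be an $\ell$-cohesive group in $I'$ with
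$\rep_{\mathrm{EJR}}(X)<\ell$. If $\rep_{\mathrm{EJR}}(X)>0$, we
apply~\eqref{eq:viol} and Lemma~\ref{lem:need} for EJR. They show that
$|X|\ge rq'=n'/k\ge\delta n'$ and that $X$ has at least $r/k-m\ge\delta r$ new
common candidates. This contradicts the claim. So no member of $X$ approves a
committee member. If every voter of $I$ approves a member of $W$, this is
impossible, and $I'$ satisfies EJR.

In general, $X$ has at most $m$ common candidates that are not new. If
$\ell>\eps k'$, then $|X|\ge\eps n'$ and $X$ has at least
$\eps rk-m\ge\delta r$ new common candidates, again contradicting the claim.
Hence $\ell\le\eps k'$, and $\sigma_{\mathrm{EJR}}(I')\le\eps$.
\end{proof}

Together with Proposition~\ref{prop:stable}, this identifies the margin as the
best efficiently computable bound in the following sense.

\begin{corollary}\label{cor:optimal}
Assume ETH, and let $\Phi$ be PJR or EJR. Let $f$ be a polynomial-time
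computable function with $f\ge\sigma_\Phi$ on all instances. For every instance
$I$ in which each voter approves a member of the committee,
\[
\lim_{\eps\to0}\ \sup\bigl\{f(I'):\ I'\text{ is an $\eps$-replica of $I$ that
satisfies EJR}\bigr\}\ \ge\ \Delta_\Phi(I).
\]
For $f=\Delta_\Phi$, equality holds for all such $I$.
\end{corollary}

\begin{proof}
The set is non-empty, since $I_r$ satisfies EJR for large $r$ by
Lemma~\ref{lem:need}, and it shrinks as $\eps$ decreases. This settles the
inequality when $\Delta_\Phi(I)=0$. Otherwise let $\eps<\Delta_\Phi(I)/2$. If
the supremum were below $\Delta_\Phi(I)-\eps$, then $f$ would distinguish the
two cases of Theorem~\ref{th:gap}. Equality for $f=\Delta_\Phi$ follows from
Proposition~\ref{prop:stable}.
\end{proof}

As an extreme example, let $I$ have a single voter, who approves one elected
and one unelected candidate. Its margin is $1-1/k$. Taking $k$ large, we see
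that under ETH no polynomial-time algorithm can tell a committee that satisfies
EJR from one that has a PJR shortfall of $1-\eps$. The second committee cannot
be repaired without bringing in new members for a $1-\eps$ fraction of the
seats. So the loss caused by certification does not disappear if one tolerates
a few extra seats or a small violation.

We have seen that replacing PJR or EJR by a certifiable property has an
unavoidable worst-case cost, and that PJR+ and EJR+ are optimal replacements
both for worst-case welfare and locally. For FJR and the core we proved only
the lower bounds on the welfare loss. Theorem~\ref{th:gap} uses ETH only
through the Fact, so any stronger hardness result for that gap problem carries
over. A natural next question is which restrictions on the ballots keep the
price of certification bounded.

\end{document}
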